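# Strong Laws for Bregman Divergence Posteriors in Sparse High–Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a sparse posterior built from a Bregman divergence and a hierarchical GD prior contracts almost surely at rate $n^{-\kappa}$. Only the conditional mean is modeled, the observations may be dependent, and the dimension need only satisfy $\log p=o(n)$. For identically distributed errors and $0<\kappa<1/2$, contraction holds if and only if the errors have a moment of order $1/(1-\kappa)$. A first moment gives strong consistency, and a second moment gives a law of the iterated logarithm with an exact constant. One data–driven hyper–parameter covers all these cases. For bounded sparsity it also attains the minimax rate for every integrable tail.

KEY WORDS: Bregman divergence; GD prior; Heavy tails; Marcinkiewicz–Zygmund law; Posterior contraction.

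## 1 Introduction

Suppose that responses $\boldsymbol y_n=(y_1,\dots,y_n)^{\mathrm T}$ follow the regression model

$$y_i=h(\boldsymbol x_i^{\mathrm T}\boldsymbol\beta^*)+e_i. \tag{1}$$

Here $h$ is a known link, $\boldsymbol x_i^{\mathrm T}$ is the $i$th row of an $n\times p$ matrix $\boldsymbol X$, the errors have conditional mean zero, and $\boldsymbol\beta^*$ has $s$ non–zero entries. For a strictly convex $\phi$, let $\mathrm{BD}_\phi(y,\mu)=\phi(y)-\phi(\mu)-(y-\mu)\phi'(\mu)$. Goh and Dey proposed the posterior

$$\pi(\boldsymbol\beta|\boldsymbol y_n)\propto\exp\Big\{-\sum_{i=1}^n\mathrm{BD}_\phi\big(y_i,h(\boldsymbol x_i^{\mathrm T}\boldsymbol\beta)\big)\Big\}\pi(\boldsymbol\beta), \tag{2}$$

with a Gaussian and double exponential (GD) prior based on $\rho_c(z)=cz^2/\sqrt{1+c^2z^2}$. Their Theorem 1 asserts, for fixed $s$, $p=o(n)$ and $0<\kappa<1/2$, that

$$\Pi\big(\|\boldsymbol\beta-\boldsymbol\beta^*\|>n^{-\kappa}\mid\boldsymbol y_n\big)\longrightarrow0\quad\text{almost surely.} \tag{3}$$

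Much larger $p$ can now be handled when the noise has light tails. The rate $\sqrt{s\log p/n}$ was obtained by Castillo et al. (2015) and Song and Liang (2023) for Gaussian regression, and by Jeong and Ghosal (2021) for generalized linear models. Atchadé (2017) treated quasi–posteriors whose prior is calibrated to a bound on the score. For separated signals, Lee et al. (2025) proved selection consistency. Li and Lu (2026) obtained the oracle rate in probability, under a correct likelihood and Bernstein–type score tails. Quasi–posteriors that model only the mean and variance were studied by Hadj-Amar and Jewson (2026).

Among almost sure results, Sparks et al. (2015) characterized consistency for $g$–priors with Gaussian errors, and Miller (2021) treated generalized posteriors in fixed dimension. The closest precedent for our moment conditions is Chatterjee and Lahiri (2011), who gave Marcinkiewicz–Zygmund rates for the lasso in fixed dimension. In growing dimension, Han and Wellner (2019) studied the lasso under heavy tails with finite variance. Infinite variance is usually handled by robust estimators (Sun et al., 2020; Tajdini et al., 2026).

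We keep the loss in (2) unchanged and find a necessary and sufficient moment condition for (3). It holds throughout the range $\log p=o(n)$, which cannot be enlarged to $\log p\le\alpha n$ for any $\alpha>0$. We also obtain the exact almost sure radius under finite variance, and a finite sample bound that adapts to the tail. To our knowledge, these are the first results of this kind for a sparse high–dimensional posterior.

The main difficulty is that heavy–tailed errors may owe their zero mean to values that the sample has not yet shown. The resulting bias in the score can exceed the scale of the observed data. We isolate this bias and show that it is of Marcinkiewicz–Zygmund order, whatever the dimension.

Section 2 specifies the prior, and Section 3 states the strong laws. Section 4 treats weak signals, growing sparsity and lower bounds. Section 5 gives the supporting lemmas, and Section 6 concludes. All proofs are in the Appendix.

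## 2 Hyper–Parameter Elicitation for the GD Prior

Some change to the prior in the original theorem is necessary. Take $\pi(\boldsymbol\beta)\propto\exp\{-\lambda\sum_j\rho_c(\beta_j)\}$ with $\lambda$ and $c$ fixed, and consider Gaussian regression with $\boldsymbol X^{\mathrm T}\boldsymbol X=n\boldsymbol I_p$. The coordinates are independent a posteriori. Since $|\rho_c'|\le2$, their densities are bounded by a multiple of $\sqrt n$. Hence $\|\boldsymbol\beta-\boldsymbol\beta^*\|^2$ is at least of order $p/n$, with posterior probability tending to one as $p\to\infty$. So (3) fails for this prior when $p/n^{1-2\kappa}\to\infty$, even if $p=o(n)$.

We therefore use the hierarchical GD prior, equation (23) of Goh and Dey,

$$\pi(\boldsymbol\beta,\boldsymbol\lambda)\propto\prod_j\lambda_j^{a_0}\exp[-\lambda_j\{b_0+\rho_c(\beta_j)\}],$$

with $a_0>0$ fixed and any $c\ge1$. Integrating out $\boldsymbol\lambda$ gives a product law $Q$ with marginal density

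$$q(z)\propto\{b_0+\rho_c(z)\}^{-1-a_0}. \tag{4}$$

This is a smoothed generalized double Pareto density (Armagan et al., 2013). Given a level $\tau>0$, put

$$\Lambda=n\tau^2,\qquad b_0=e^{-\Lambda},\qquad z_0=\exp\{-a_0\Lambda/(2+4a_0)\}, \tag{5}$$

and $S(\boldsymbol\beta)=\{j:|\beta_j|>z_0\}$. Let $m=m_n$ be an upper limit on the model size. Throughout, $\Pi(\cdot|\boldsymbol y_n)$ denotes (2) with the prior $Q$ restricted to

$$\mathcal B=\{\boldsymbol\beta:|S(\boldsymbol\beta)|\le\min(m,1/\tau)\}. \tag{6}$$

To choose $\tau$, let $n\ge3$, $L=\log(np)$, $V_i=1+|y_i|$ and $F_T(v)=\min(v^2/T,v)$. Write $\mathcal D=\{1,2,4,\dots\}$ and $\mathcal D_n=\mathcal D\cap[1,n]$. Define

$$\hat\psi=\min_{T\in\mathcal D_n}\Big\{\frac{LT}n+\frac1n\sum_{i=1}^nF_T(V_i)\Big\}, \tag{7}$$

and let $\hat T$ be a minimizer. This is a version of the functional that governs Rademacher sums (Montgomery-Smith, 1990). A similar calibration is used for Huber regression by Wang et al. (2021).

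For $v\ge1$ and $1\le r\le2$ we have $1/T\le F_T(v)\le v^rT^{1-r}$. Hence, when $L\le n$,

$$\hat T\ge1/\hat\psi,\qquad 2\sqrt{L/n}\le\hat\psi\le(L/n)^{1-1/r}\Big(1+\frac2n\sum_iV_i^r\Big). \tag{8}$$

The last bound uses the largest $T\in\mathcal D$ not exceeding $(n/L)^{1/r}$. We shall require

$$A\hat\psi\le\tau\le1/s, \tag{9}$$

where $A$ is a sufficiently large constant.

## 3 Bayesian Strong Laws

Let $(\mathcal F_i)$ be a filtration, and write $E_{i-1}$ and $P_{i-1}$ for conditioning on $\mathcal F_{i-1}$. Fix $M\ge1$. We use the following assumptions.

**B1.** The responses lie in an interval $\mathcal Y$ on which $\phi$ is finite and convex. On its interior, $\phi$ is $C^3$ with $\phi''>0$. The link $h:\mathbb R\to\operatorname{int}\mathcal Y$ is $C^2$ with $h'>0$. The loss $\ell(y,t)=\mathrm{BD}_\phi(y,h(t))$ is convex in $t$ for each $y\in\mathcal Y$.

**B2.** The row $\boldsymbol x_i$ is $\mathcal F_{i-1}$–measurable, $y_i$ is $\mathcal F_i$–measurable, and $E_{i-1}e_i=0$. Moreover $|x_{ij}|\le1$, $|\boldsymbol x_i^{\mathrm T}\boldsymbol\beta^*|\le M$ and $\|\boldsymbol\beta^*\|_\infty\le M$. The support $S$ of $\boldsymbol\beta^*$ has size $1\le s\le m$.

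**B3.** There is a random variable $V\ge1$ with $EV<\infty$ such that $P_{i-1}(V_i>t)\le P(V>t)$ for all $i$ and $t$.

**B4.** Every $\boldsymbol v$ with at most $2m$ non–zero entries satisfies $n\|\boldsymbol v\|^2/M\le\|\boldsymbol X\boldsymbol v\|^2\le Mn\|\boldsymbol v\|^2$. If $EV^{4/3}=\infty$, it also satisfies $\|\boldsymbol X\boldsymbol v\|_1\ge n\|\boldsymbol v\|/M$.

**B5.** $\log p=o(n)$. The sequence $(y_i,\mathcal F_i)$, the set $S$, the vector $\boldsymbol\beta_S^*$ and the active covariates $\boldsymbol x_{iS}$ do not depend on $n$.

Assumption B1 covers least squares, logistic and probit regression, and the Poisson and gamma losses with the log link. Assumption B2 permits fixed, random and sequentially chosen designs. The eigenvalue bounds in B4 follow from assumption A4 of Goh and Dey. For bounded $m$ they imply the $\ell_1$ bound, with a larger $M$.

The constant $A$ depends only on $M$, $a_0$, $\phi$, $h$ and the law of $V$. So do the constants denoted by $C$, which may change from line to line and do not depend on the choice of $A$. Put $\vartheta=\phi'\circ h$, $\eta_i=\boldsymbol x_i^{\mathrm T}\boldsymbol\beta^*$ and $g_i=\vartheta'(\eta_i)$.

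**Theorem 1** (Strong laws)**.** *Assume B1–B5, with B4 holding almost surely for all large $n$. Suppose that, almost surely, $\tau\to0$ and $\tau\ge A\hat\psi$ for all large $n$. Then the following hold almost surely.*

*(a) If $0\le\kappa<1/2$ and $EV^{1/(1-\kappa)}<\infty$, then for every $K>0$,*
$$\Pi(\|\boldsymbol\beta-\boldsymbol\beta^*\|>Kn^{-\kappa}\mid\boldsymbol y_n)\to0.$$

*(b) Let $0<\kappa<1/2$. Suppose that $P_{i-1}(V_i>t)\ge P(W>t)$ for all $i$ and $t$, where $W\ge0$ and $EW^{1/(1-\kappa)}=\infty$. Then for every $K>0$,*
$$\limsup_n\Pi(\|\boldsymbol\beta-\boldsymbol\beta^*\|>Kn^{-\kappa}\mid\boldsymbol y_n)=1.$$

*(c) Let the pairs $(\boldsymbol x_{iS},y_i)$ be i.i.d., and put $r_n=\sqrt{2\log\log n/n}$. If $EV^2<\infty$, let $\sigma^2$ be the largest eigenvalue of $\boldsymbol\Omega^{-1}\boldsymbol\Sigma\boldsymbol\Omega^{-1}$, where*
$$\boldsymbol\Omega=E\{h'(\eta_1)g_1\boldsymbol x_{1S}\boldsymbol x_{1S}^{\mathrm T}\},\qquad\boldsymbol\Sigma=E\{g_1^2e_1^2\boldsymbol x_{1S}\boldsymbol x_{1S}^{\mathrm T}\}.$$
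*Then*
$$\limsup_n\Pi(\|\boldsymbol\beta-\boldsymbol\beta^*\|>Kr_n\mid\boldsymbol y_n)=\begin{cases}0,&K>\sigma,\\1,&K<\sigma.\end{cases}$$
*If instead $E\|e_1\boldsymbol x_{1S}\|^2=\infty$, this limit superior equals one for every $K$.*

By Lemma 2 below, $\hat\psi\to0$ almost surely. The choice $\tau=A\hat\psi$ is therefore admissible. So is $\tau=\hat\psi\log(1/\hat\psi)$, which contains no unknown constant. If $V$ has any moment of order above one, (8) shows that $\tau=1/\log(n/L)$ is also admissible, and the prior then does not depend on the data. None of these choices involves $\kappa$.

**Corollary 1.** *In the setting of Theorem 1, let $e_i=\sigma_i\epsilon_i$. Suppose that $\sigma_i\in[1/M,M]$ is $\mathcal F_{i-1}$–measurable, and that the $\epsilon_i$ are identically distributed with mean zero, each independent of $\mathcal F_{i-1}$. Take $V$ to be a multiple of $1+|\epsilon_1|$. Then, for every $0<\kappa<1/2$,*
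$$\text{(3) holds}\quad\Longleftrightarrow\quad E|\epsilon_1|^{1/(1-\kappa)}<\infty.$$

This follows from (a) and (b) with $W=(|\epsilon_1|/M-C)_+$. The condition is exactly the one under which the sample mean of the $\epsilon_i$ is almost surely $o(n^{-\kappa})$. Thus searching among $e^{o(n)}$ predictors requires no additional moment.

## 4 Weak Signals and Growing Sparsity

We now drop B5, so that the signals may be arbitrarily small and $s$ may grow. Let $G(T)=EF_T(V)$, which decreases to zero, and define

$$\psi_n=\min_{T\in\mathcal D_n}\{LT/n+G(T)\}. \tag{10}$$

Then $E\hat\psi\le\psi_n$. As in (8), $\psi_n\le(1+2EV^r)(L/n)^{1-1/r}$ for $1\le r\le2$ and $L\le n$.

**Theorem 2** (Finite sample contraction)**.** *Assume B1–B3. On an event of probability at least $1-n^{-2}$, whenever B4 and (9) hold,*

$$\Pi\big(\|\boldsymbol\beta-\boldsymbol\beta^*\|>C(\sqrt s\,\tau+\psi_n)\mid\boldsymbol y_n\big)\le e^{-sn\tau^2}. \tag{11}$$

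*For least squares, one may replace $\min(m,1/\tau)$ by $m$ in (6), replace $1/s$ by $1$ in (9), and omit the $\ell_1$ bound in B4.*

With $\tau=A\hat\psi$, the radius is $O_P(\sqrt s\,\psi_n)$ uniformly in $\boldsymbol\beta^*$, provided $s\psi_n\to0$. For least squares, $s\psi_n^2\to0$ suffices. A finite variance thus gives the rate $\sqrt{s\log(np)/n}$. When $p\ge n$, this is the rate previously obtained under exponential tails.

For bounded $s$, the rate $\psi_n$ is optimal for each tail separately. The proof adapts the tilting construction of Dang et al. (2023) for mean estimation. Let $\boldsymbol\beta^{(j)}$ have the value $\theta$ in position $j$ and zeros elsewhere.

**Theorem 3** (Lower bound)**.** *Let $Y\ge1$ be integrable and $V=1+Y$. Suppose that $16\le n\le p$ and $EY\le\log p\le n$, and let $\boldsymbol X$ have entries $\pm1$. There are $\theta\in[\psi_n/20,EY/2]$ and laws $P_1,\dots,P_p$ with the following properties. Under $P_j$ the responses are independent, $|y_i|$ is distributed as $Y$, and $E_jy_i=\boldsymbol x_i^{\mathrm T}\boldsymbol\beta^{(j)}$. Every estimator, including a draw from any posterior, satisfies*

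$$\frac1p\sum_{j=1}^pP_j\big(\|\hat{\boldsymbol\beta}-\boldsymbol\beta^{(j)}\|\ge\theta/2\big)\ge\frac12.$$

The same proof shows that the dimension range in Theorem 1 is sharp. Let $(\log p)/n\to\alpha\in(0,1/16)$, let $\boldsymbol X$ have independent random signs, and let $y_i=\pm1$ have mean $\theta x_{i1}$ with $\theta=\sqrt\alpha/4$. By Hoeffding's inequality, B4 holds eventually with $m=1$. For a procedure that treats the columns symmetrically, the $p$ error probabilities above are equal after averaging over $\boldsymbol X$. Every such procedure is therefore inconsistent at this fixed signal.

## 5 Prior Mass, Score and Curvature

Assumptions B1–B3 are in force in this section.

**Lemma 1.** *Let $\tau\ge A\hat\psi$. Then:*

*(a) $pz_0\le n^{-4}$ and $pQ(|\beta_1|>z_0)\le e^{-a_0\Lambda/4}\le1/2$.*

*(b) $q(z)\ge e^{-C\Lambda}$ for $|z|\le M+1$.*

*(c) On a fixed compact interval not containing zero, $\sup q/\inf q$ is bounded uniformly in $b_0$ and $c$.*

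The next lemma is the classical martingale form of the Marcinkiewicz–Zygmund law, with two consequences.

**Lemma 2.** *Assume B5 and $EV^r<\infty$, where $1\le r<2$. If $\xi_i$ is $\mathcal F_i$–measurable and $|\xi_i|\le CV_i$, then $\sum_{i\le n}(\xi_i-E_{i-1}\xi_i)=o(n^{1/r})$ almost surely. Also $\hat\psi\to0$ and $\limsup_n n^{-1}\sum_iV_i^r\le EV^r$ almost surely.*

For $t\in\mathcal D$, let

$$p_i(t)=P_{i-1}(t<V_i\le2t),\qquad N_n(t)=\sum_{i\le n}p_i(t).$$

Call the level $t$ *deficient* if fewer than $N_n(t)/2$ of $V_1,\dots,V_n$ fall in $(t,2t]$. We measure the part of the tail that the sample under–represents by

$$w_i=\sum_{t\ge\hat T,\ t\text{ deficient}}t\,p_i(t),\qquad\nu^2=\frac1n\sum_{i=1}^nw_i^2.$$

Note that $w_i\le G(\hat T)$. The score is $\boldsymbol Z=\sum_ig_ie_i\boldsymbol x_i$.

**Lemma 3.** *With probability at least $1-4n^{-5}$, every $\boldsymbol v\in\mathbb R^p$ satisfies*

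$$|\boldsymbol Z^{\mathrm T}\boldsymbol v|\le Cn\hat\psi\|\boldsymbol v\|_1+C\sum_iw_i|\boldsymbol x_i^{\mathrm T}\boldsymbol v|, \tag{12}$$

$$\sum_iV_i(\boldsymbol x_i^{\mathrm T}\boldsymbol v)^2\le C\|\boldsymbol X\boldsymbol v\|^2+Cn\hat\psi\|\boldsymbol v\|_1^2. \tag{13}$$

The prior absorbs the first term of (12). The second term cannot be computed from the data, and it is controlled as follows.

**Lemma 4.** *(a) With probability at least $1-2n^{-4}$, $\nu\le C\psi_n$.*

*(b) Under B5, if $EV^r<\infty$ with $1\le r<2$, then $\nu=o(n^{1/r-1})$ almost surely.*

*(c) Under B5, if $EV^2<\infty$, then $\nu=o(\hat\psi)$ almost surely.*

Finally, let $R_i(d)=\ell(y_i,\eta_i+d)-\ell(y_i,\eta_i)+g_ie_id$. Put $H(d)=\min(d^2,|d|)$ and $\mathcal H(\boldsymbol v)=\sum_iH(\boldsymbol x_i^{\mathrm T}\boldsymbol v)$.

**Lemma 5.** *There is a constant $c_2>0$, not depending on $A$, such that the following holds with probability at least $1-2n^{-5}$. If B4 holds and $\tau\ge A\hat\psi$, then*

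$$\sum_iR_i(\boldsymbol x_i^{\mathrm T}\boldsymbol u)\ge2c_2\mathcal H(\boldsymbol v)-C \tag{14}$$

*whenever $\boldsymbol v$ has at most $2\min(m,1/\tau)$ non–zero entries and $\|\boldsymbol u-\boldsymbol v\|_1\le n^{-4}$.*

## 6 Concluding Remarks

For a fixed sparse signal, the Bregman posterior obeys the same strong laws as a sample mean, under the same moment conditions, as long as $\log p=o(n)$. With $\tau=A\hat\psi$ it is also minimax over weak signals of bounded sparsity. No robust loss or truncation of the responses is needed.

The results have three limitations. The covariates must be bounded, and the prior has a cap on the model size. The constant $A$ is not explicit, although it can be avoided at the price of a slowly growing factor in Theorem 2. When $s$ grows and the variance is infinite, we do not claim that the factor $\sqrt s$ in (11) is optimal.

## APPENDIX: PROOFS

Differentiation gives

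$$\partial_t\ell=\{h(t)-y\}\vartheta'(t),\qquad\partial_t^2\ell=h'(t)\vartheta'(t)+\{h(t)-y\}\vartheta''(t).$$

For $|t|\le M+3$, both are bounded in absolute value by $C(1+|y|)$. On this range $\partial_t^2\ell/(1+|y|)$ is continuous in $t$, uniformly in $y$. Each $R_i$ is convex, with $R_i(0)=R_i'(0)=0$. Writing $\boldsymbol u=\boldsymbol\beta-\boldsymbol\beta^*$, the posterior is proportional to $e^{-\Delta}\,dQ$ on $\mathcal B$, where

$$\Delta(\boldsymbol\beta)=-\boldsymbol Z^{\mathrm T}\boldsymbol u+\sum_iR_i(\boldsymbol x_i^{\mathrm T}\boldsymbol u). \tag{15}$$

If $I_i\in[0,1]$ is $\mathcal F_i$–measurable, then $E_{i-1}e^{-I_i}\le\exp(-0.6E_{i-1}I_i)$. The maximal inequality for non–negative supermartingales gives

$$P\Big\{\sum_{i\le n}(0.6E_{i-1}I_i-I_i)\ge z\text{ for some }n\Big\}\le e^{-z}. \tag{16}$$

### Proof of Lemma 1

Let $N$ be the integral of the right side of (4). For $c\ge1$ we have $\min(z^2,|z|)/\sqrt2\le\rho_c(z)\le|z|$. Hence $2b_0^{-a_0}/a_0\le N\le Cb_0^{-1-a_0}$. These bounds give (b) and (c). They also give

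$$Q(|\beta_1|>z_0)\le Cb_0^{a_0}z_0^{-1-2a_0}=Ce^{-a_0\Lambda/2}.$$

By (8), $\Lambda\ge4A^2L$, so (a) holds for large $A$. ∎

### Proof of Lemma 2

Put $\xi_i'=\xi_i\mathbf 1(V_i\le i^{1/r})$. Since $\sum_iP(V>i^{1/r})<\infty$, eventually $\xi_i'=\xi_i$. Also $\sum_ii^{-2/r}E\min(V,i^{1/r})^2<\infty$. Martingale convergence and Kronecker's lemma therefore give $\sum_{i\le n}(\xi_i'-E_{i-1}\xi_i')=o(n^{1/r})$. Finally,

$$|E_{i-1}(\xi_i-\xi_i')|\le CE\{V\mathbf 1(V>i^{1/r})\}=o(i^{1/r-1}),$$

which proves the first claim.

Taking $r=1$ and $\xi_i=F_T(V_i)$ gives $\limsup\hat\psi\le G(T)$ for every $T\in\mathcal D$, so $\hat\psi\to0$. The last claim is the case $r=1$, with $V_i^r$ and $V^r$ in place of $V_i$ and $V$. ∎

### Proof of Lemma 3

Let $\xi_i$ be $g_ie_ix_{ij}$ or $V_ix_{ij}x_{ij'}$, so that $|\xi_i|\le C_1V_i$. For $T\in\mathcal D_n$, put $\xi_i^T=\xi_i\mathbf 1(V_i\le T)$ and $a_i=\pm\xi_i^T/(2C_1T)$.

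We use an exponential inequality of the type in Catoni (2012). For $|a|\le1/2$ we have $e^{a-a^2}\le1+a$, and hence

$$E\exp\sum_i(a_i-E_{i-1}a_i-a_i^2)\le1.$$

Apply Markov's inequality at level $e^{6L}$, with a union bound over at most $4np^2$ choices. With the stated probability,

$$\Big|\sum_i(\xi_i^T-E_{i-1}\xi_i^T)\Big|+\sum_i|\xi_i-\xi_i^T|\le C\Big\{LT+\sum_iF_T(V_i)\Big\}$$

for all these $\xi$ and $T$. We evaluate this at $T=\hat T$, after the conditional expectations have been taken. The right side is then $Cn\hat\psi$. Since $E_{i-1}V_i\le EV$, inequality (13) follows.

For (12), it remains to bound the centering terms. As $E_{i-1}e_i=0$,

$$|E_{i-1}\{g_ie_i\mathbf 1(V_i\le T)\}|\le C\sum_{t\in\mathcal D,\ t\ge T}t\,p_i(t).$$

At $T=\hat T$, the deficient levels contribute $Cw_i$. Summed over $i$, the other levels contribute at most

$$C\sum_{t\ge\hat T,\ t\text{ not deficient}}tN_n(t)\le2C\sum_iV_i\mathbf 1(V_i>\hat T)\le2Cn\hat\psi.$$

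Since $|\boldsymbol x_i^{\mathrm T}\boldsymbol v|\le\|\boldsymbol v\|_1$, this proves (12). ∎

### Proof of Lemma 4

(a) There are at most $2n$ subsets of $\mathcal D_n$. For each subset, apply (16) with $z=5L$ to the indicator that $V_i$ lies in one of the corresponding intervals $(t,2t]$. On the resulting event, the subset of deficient levels satisfies

$$\sum_{t\in\mathcal D_n,\ t\text{ deficient}}N_n(t)\le50L.$$

Let $T$ attain the minimum in (10). Write $w_i=w_i'+w_i''$, according as $t<T$ or $t\ge T$. Then $w_i''\le G(T)\le\psi_n$. By Cauchy–Schwarz,

$$(w_i')^2\le\Big\{\sum_{t<T}t^2p_i(t)\Big\}\sum_{t<T,\ t\text{ deficient}}p_i(t)\le TG(T)\sum_{t<T,\ t\text{ deficient}}p_i(t).$$

Thus $n^{-1}\sum_i(w_i')^2\le50(LT/n)G(T)\le50\psi_n^2$.

(b) The numbers $\gamma_t=t^rP(V>t)+1/t$ are summable over $\mathcal D$, and $p_i(t)\le\gamma_tt^{-r}$. Apply (16) to the single level $t$ with $z=\gamma_t^{-1/2}$, noting that $e^{-z}\le2\gamma_t$. By the Borel–Cantelli lemma, almost surely every large enough $t$ has the following property: at every $n$ for which $t$ is deficient, $N_n(t)\le10\gamma_t^{-1/2}$. At such $n$,

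$$\sum_{i\le n}p_i(t)^2\le\min\{10\gamma_t^{1/2}t^{-r},\ n\gamma_t^2t^{-2r}\}.$$

Since $\hat T\ge1/\hat\psi\to\infty$, eventually only such levels enter $w_i$. Minkowski's inequality gives

$$\sqrt n\,\nu\le\sqrt{10}\sum_{t\le n^{1/r}}\gamma_t^{1/4}t^{1-r/2}+\sqrt n\sum_{t>n^{1/r}}\gamma_tt^{1-r}.$$

The first term is $o(n^{1/r-1/2})$, because $\gamma_t\to0$ and $t^{1-r/2}$ grows geometrically along $\mathcal D$. The second is at most $n^{1/r-1/2}\sum_{t>n^{1/r}}\gamma_t$, which is also $o(n^{1/r-1/2})$.

(c) We have $E\{V\mathbf 1(V>T)\}=o(1/T)$. Hence $\max_iw_i=o(1/\hat T)=o(\hat\psi)$. ∎

### Proof of Lemma 5

Let $B_i=\partial_t^2\ell(y_i,\eta_i)$. Then $0\le B_i\le CV_i$, and $E_{i-1}B_i=h'(\eta_i)g_i\ge4c_0$ for a constant $c_0>0$. Choose $T_1$ with $CG(T_1)\le c_0$, and let

$$\mathcal G_i=\{B_i\ge2c_0,\ V_i\le T_1\}.$$

Then $4c_0\le3c_0+CT_1P_{i-1}(\mathcal G_i)$, so $P_{i-1}(\mathcal G_i)\ge c_1$ for a constant $c_1>0$. On $\mathcal G_i$, uniform continuity gives $R_i''\ge c_0$ on a fixed neighborhood of zero. By convexity,

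$$R_i(d)\ge\mathbf 1_{\mathcal G_i}H(d)/C\quad\text{for all }d.$$

The function $H$ is 2–Lipschitz. It therefore suffices to prove that $\sum_i\mathbf 1_{\mathcal G_i}H(\boldsymbol x_i^{\mathrm T}\boldsymbol v)\ge c_1\mathcal H(\boldsymbol v)/2$.

For $0<b\le1$ and $|d|\le1$, let $f_b(d)=\min(d^2/b,|d|)\in[d^2,1]$. This function is 2–Lipschitz in $d$ and 1–Lipschitz in $b$. With $\boldsymbol z=\boldsymbol v/\|\boldsymbol v\|_1$ and $b=\min(1,1/\|\boldsymbol v\|_1)$,

$$H(\boldsymbol x_i^{\mathrm T}\boldsymbol v)=H(\|\boldsymbol v\|_1)f_b(\boldsymbol x_i^{\mathrm T}\boldsymbol z).$$

The $k$–sparse vectors of unit $\ell_1$ norm have a $1/n$–net in $\ell_1$ of size at most $(3np)^k$. Apply (16) at level $8kL$ to $I_i=\mathbf 1_{\mathcal G_i}f_b(\boldsymbol x_i^{\mathrm T}\boldsymbol z)$, for each net point and each $b\in\{1/n,\dots,1\}$. The total failure probability is at most $\sum_{k\ge1}(np)^{-5k}\le2n^{-5}$. Passing to the net changes each summand by at most $3/n$. So for all $k$, $b$ and $k$–sparse $\boldsymbol z$ with $\|\boldsymbol z\|_1=1$,

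$$\sum_i\mathbf 1_{\mathcal G_i}f_b(\boldsymbol x_i^{\mathrm T}\boldsymbol z)\ge0.6c_1\sum_if_b(\boldsymbol x_i^{\mathrm T}\boldsymbol z)-14kL.$$

If $k\le2m$, B4 gives $\sum_if_b(\boldsymbol x_i^{\mathrm T}\boldsymbol z)\ge\|\boldsymbol X\boldsymbol z\|^2\ge n/(Mk)$. If also $k\le2/\tau$, (8) gives $kL\le n/(A^2k)$. The claim follows for large $A$. ∎

### Proof of Theorem 2

Work on the events of Lemmas 3, 4(a) and 5. Their intersection has probability at least $1-n^{-2}$. For $\boldsymbol\beta\in\mathcal B$, put

$$J=S\cup S(\boldsymbol\beta),\qquad l=|J\setminus S|,\qquad k=s+l\le2\min(m,1/\tau).$$

Let $\boldsymbol v$ agree with $\boldsymbol u$ on $J$ and vanish elsewhere. By Lemma 1, $\|\boldsymbol u-\boldsymbol v\|_1\le n^{-4}$. Since $F_T(V_i)\ge V_i/T$, we have $\sum_iV_i\le\hat Tn\hat\psi\le n^2$. Thus (14) and (15) give

$$\Delta\ge-\boldsymbol Z^{\mathrm T}\boldsymbol v+2c_2\mathcal H(\boldsymbol v)-C. \tag{17}$$

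*Absorbing the score.* By B4 and $|\boldsymbol x_i^{\mathrm T}\boldsymbol v|\le\sqrt k\|\boldsymbol v\|$,

$$\mathcal H(\boldsymbol v)\ge\frac nM\min\big(\|\boldsymbol v\|^2,\ \|\boldsymbol v\|/\sqrt k\big). \tag{18}$$

The first term of (12) is at most $c_2\mathcal H(\boldsymbol v)/2+Cnk\hat\psi^2$. For $\|\boldsymbol v\|\le k^{-1/2}$ this follows from (18) and Young's inequality. For $\|\boldsymbol v\|>k^{-1/2}$ it follows from (18) and $k\hat\psi\le2/A$.

For the second term, note that $w|d|\le\delta H(d)+w^2/\delta$ whenever $0\le w\le\delta$. Moreover $w_i\le G(\hat T)\le G(A)$, which is small for large $A$. So this term is at most $c_2\mathcal H(\boldsymbol v)/2+Cn\nu^2$. Since $\Lambda/A^2\ge n\hat\psi^2\ge1$,

$$\Delta\ge c_2\mathcal H(\boldsymbol v)-Ck\Lambda/A^2-Cn\nu^2. \tag{19}$$

*The normalizing constant.* The cube $\|\boldsymbol u\|_\infty\le z_0$ lies in $\mathcal B$. On it, $\|\boldsymbol u\|_1\le n^{-4}$ and hence $\Delta\le C$. By Lemma 1, its $Q$–measure is at least $e^{-Cs\Lambda}$. Therefore $\int_{\mathcal B}e^{-\Delta}dQ\ge e^{-Cs\Lambda}$.

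*An exponential moment.* Put $D=c_2\mathcal H(\boldsymbol v)+a_0l\Lambda/8$. By Lemma 1(a), the value $l$ has $Q$–probability at most $e^{-a_0l\Lambda/4}$. For large $A$, (19) yields

$$\int_{\mathcal B}e^{D-\Delta}dQ\le e^{Cs\Lambda+Cn\nu^2}\sum_{l\ge0}e^{-a_0l\Lambda/16}\le2e^{Cn\varepsilon^2},\qquad\varepsilon^2=s\tau^2+\nu^2.$$

By Markov's inequality, $D\le Cn\varepsilon^2$ with posterior probability at least $1-e^{-s\Lambda}$.

*Passing to the Euclidean norm.* Suppose that $D\le Cn\varepsilon^2$, and note that $\varepsilon^2\le2$. If the $\ell_1$ bound in B4 holds, then

$$n\|\boldsymbol v\|/M\le\|\boldsymbol X\boldsymbol v\|_1\le\sqrt{n\mathcal H(\boldsymbol v)}+\mathcal H(\boldsymbol v)\le Cn\varepsilon.$$

Otherwise $EV^{4/3}<\infty$, so $\nu^2\le C\psi_n^2\le C\sqrt{L/n}\le C\tau$. Then $k\varepsilon^2\le C$, and (18) gives $\|\boldsymbol v\|\le C\max(\varepsilon,\varepsilon^2\sqrt k)\le C\varepsilon$. In both cases,

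$$\Pi\big(\|\boldsymbol u\|\le C\varepsilon,\ k\tau^2\le C\varepsilon^2\mid\boldsymbol y_n\big)\ge1-e^{-s\Lambda}. \tag{20}$$

Lemma 4(a) now gives (11).

*Least squares.* Here $\Delta=-\boldsymbol Z^{\mathrm T}\boldsymbol u+\|\boldsymbol X\boldsymbol u\|^2/2$, and the last term of (12) is at most $C\sqrt n\,\nu\|\boldsymbol X\boldsymbol v\|$. Young's inequality gives (19) for all $k\le2m$, with $n\|\boldsymbol v\|^2/C$ in place of $c_2\mathcal H(\boldsymbol v)$. The steps for the normalizing constant and the exponential moment then give (20) directly. ∎

### Proof of Theorem 1

By the Borel–Cantelli lemma, almost surely the events of the preceding proof hold for all large $n$. So does (9), and Lemma 2 gives $\sum_iV_i\le Cn$ eventually. Fix such a sample path and keep the notation above. Constants $C'$ may also depend on $s$, $\boldsymbol\beta_S^*$ and $A$. Put $\zeta=\|\boldsymbol Z_S\|/n$.

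*Step 1: a radius free of $\tau$.* We show that for every sequence $K_n\to\infty$,

$$\Pi\big(\|\boldsymbol u\|>C'(\zeta+\nu)+K_n/\sqrt n\mid\boldsymbol y_n\big)\to0. \tag{21}$$

At those $n$ with $\zeta+\nu>\tau/A$, we have $\varepsilon\le(A\sqrt s+1)(\zeta+\nu)$, so (20) suffices.

Consider the remaining $n$, at which $\zeta$, $\nu$ and $\hat\psi$ are all at most $\tau/A$. Let $\mathcal E$ be the set in (20). On $\mathcal E$ we have $k\le Cs$ and $\|\boldsymbol v\|_1\le Cs\tau\to0$. Hence $\mathcal H(\boldsymbol v)=\|\boldsymbol X\boldsymbol v\|^2$ for large $n$. Applying (12) and B4 to the part of $\boldsymbol v$ outside $S$ gives

$$|\boldsymbol Z^{\mathrm T}\boldsymbol v|\le n\big\{\zeta+C\hat\psi\sqrt l+C\nu\mathbf 1(l\ge1)\big\}\|\boldsymbol v\|.$$

By (17), on $\mathcal E$,

$$\Delta\ge n\|\boldsymbol u_S\|^2/C-C-\begin{cases}Cn\zeta^2,&l=0,\\Cl\Lambda/A^2,&l\ge1.\end{cases} \tag{22}$$

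Let $q_*=n^{-s/2}\prod_{j\in S}q(\beta_j^*)$. On the set

$$\{l=0,\ \|\boldsymbol u_S\|\le n^{-1/2},\ \boldsymbol Z_S^{\mathrm T}\boldsymbol u_S\ge0\},$$

the bound $R_i(d)\le CV_id^2$ for $|d|\le1$ gives $\Delta\le C'$. By Lemma 1, the normalizing constant is at least $q_*/C'$. On the other hand, (22), Lemma 1 and a Gaussian integral in $\boldsymbol u_S$ give

$$\int_{\mathcal E\cap\{l\ge1\}}e^{-\Delta}dQ\le C'q_*\sum_{l\ge1}e^{-l\Lambda(a_0/4-C/A^2)}=o(q_*).$$

Thus $\Pi(l=0\mid\boldsymbol y_n)\to1$ along these $n$.

If $l=0$ and $\|\boldsymbol u_S\|$ exceeds a large enough multiple of $\zeta$, then (22) gives $\Delta\ge n\|\boldsymbol u_S\|^2/C-C$. The part of this region with $\|\boldsymbol u_S\|>K_n/(2\sqrt n)$ contributes $o(q_*)$. This proves (21).

*Step 2: part (a).* Let $r=1/(1-\kappa)$. Lemmas 2 and 4(b) give $\zeta+\nu=o(n^{-\kappa})$. Apply (21) with $K_n=\log n$.

*Step 3: a large score prevents contraction.* Let $\delta=\delta_n\to0$ with $n\delta^2\ge1$, and let $j_0\in S$. We show that, for large $n$,

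$$\Pi(\|\boldsymbol u\|\le\delta\mid\boldsymbol y_n)\le C'\exp\{-\delta|Z_{j_0}|+Cn\delta^2\}. \tag{23}$$

Consider the map $\boldsymbol u\mapsto\boldsymbol u'=(1-\delta)\boldsymbol u+\delta\boldsymbol a$. Here $a_{j_0}=\operatorname{sign}(Z_{j_0})$, and $a_j=0$ for the other $j\in S$. For $j\notin S$, $a_j$ is the projection of $u_j$ onto $[-z_0,z_0]$. Note that $\|\boldsymbol a\|_1\le2$.

The map is an increasing bijection in each coordinate. On $\mathcal B\cap\{\|\boldsymbol u\|\le\delta\}$ it preserves $S(\boldsymbol\beta)$ for large $n$, so its image lies in $\mathcal B$. Its Jacobian is $(1-\delta)^k\ge e^{-4n\delta^2}$, since $k\le2/\tau\le2\sqrt n\le2n\delta$. Outside $S$ it does not increase $|\beta_j|$. By Lemma 1(c), it therefore lowers the prior density by at most a factor $C'$.

Put $d_i=\boldsymbol x_i^{\mathrm T}\boldsymbol u$ and $d_i'=\boldsymbol x_i^{\mathrm T}\boldsymbol u'$. By (13), B4 and $k\hat\psi\le2$, we have $\sum_iV_i(\boldsymbol x_i^{\mathrm T}\boldsymbol v)^2\le Cn\delta^2$. Cauchy–Schwarz then gives $\sum_iV_i|d_i|\le Cn\delta$. In particular $|\boldsymbol Z^{\mathrm T}\boldsymbol u|\le Cn\delta$, and so

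$$-\boldsymbol Z^{\mathrm T}(\boldsymbol u'-\boldsymbol u)\le-\delta|Z_{j_0}|+Cn\delta^2.$$

If $|d_i|\ge2$, then $d_i'$ lies between $0$ and $d_i$, so $R_i(d_i')\le R_i(d_i)$. If $|d_i|<2$, then $R_i(d_i')-R_i(d_i)\le CV_i\delta(|d_i|+\delta)$. Summing over $i$, the map changes $\Delta$ by at most $-\delta|Z_{j_0}|+Cn\delta^2$. The image has posterior probability at most one, so a change of variables proves (23).

*Step 4: part (b).* Let $r=1/(1-\kappa)$ and $I=\{i:x_{ij_0}^2\ge1/(2M)\}$. By B4, $|I\cap[1,n]|\ge n/(2M)$ for large $n$. For each integer $K'\ge1$, the sequence $P(W>K'i^{1/r})$ is non–increasing and has a divergent sum. Summation by parts shows that its sum over $I$ also diverges.

The event $\{i\in I\}$ belongs to $\mathcal F_{i-1}$. By the conditional Borel–Cantelli lemma, almost surely $V_i>K'i^{1/r}$ for infinitely many $i\in I$, for every $K'$. For $i\in I$, the increment $g_ie_ix_{ij_0}$ of $Z_{j_0}$ has absolute value at least $V_i/C-C$. Hence $\limsup_n|Z_{j_0}|/n^{1/r}=\infty$. Apply (23) with $\delta=Kn^{-\kappa}$.

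*Step 5: part (c).* For centered i.i.d. real variables with variance $v^2\in[0,\infty]$, the partial sums $S_n$ satisfy $\limsup|S_n|/\sqrt{2n\log\log n}=v$ almost surely (Hartman and Wintner, 1941; Strassen, 1966).

If $E\|e_1\boldsymbol x_{1S}\|^2=\infty$, then $\limsup|Z_{j_0}|/(nr_n)=\infty$ for some $j_0\in S$. The claim follows from (23) with $\delta=Kr_n$.

Now let $EV^2<\infty$. The matrix $\boldsymbol\Omega$ is positive definite, by B4 and the strong law of large numbers. Put $\hat{\boldsymbol u}=\boldsymbol\Omega^{-1}\boldsymbol Z_S/n$. Applying the law above to a countable dense set of directions gives

$$\limsup_n\|\hat{\boldsymbol u}\|/r_n=\sigma. \tag{24}$$

Hence $\zeta=O(r_n)=o(\tau)$, and Lemma 4(c) gives $\nu=o(\tau)$. So the second case of Step 1 applies for all large $n$. For a large constant $K'>\sigma+2$, the posterior therefore concentrates on $\{l=0,\ \|\boldsymbol u_S\|\le K'r_n\}$.

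By the strong law, $n^{-1}\sum_iB_i\boldsymbol x_{iS}\boldsymbol x_{iS}^{\mathrm T}\to\boldsymbol\Omega$. Together with the uniform continuity of $\partial_t^2\ell/(1+|y|)$, this gives, uniformly on that set,

$$\Delta=\tfrac n2(\boldsymbol u_S-\hat{\boldsymbol u})^{\mathrm T}\boldsymbol\Omega(\boldsymbol u_S-\hat{\boldsymbol u})-\tfrac n2\hat{\boldsymbol u}^{\mathrm T}\boldsymbol\Omega\hat{\boldsymbol u}+o(nr_n^2).$$

Fix $b>0$. Within that set, compare the region $\|\boldsymbol u_S-\hat{\boldsymbol u}\|>br_n$ with the region $\|\boldsymbol u_S-\hat{\boldsymbol u}\|\le b'r_n$, where $b'$ is a sufficiently small constant. The ratio of their prior masses is bounded, by Lemma 1(c). The values of $\Delta$ on the first region exceed those on the second by a positive multiple of $nr_n^2$, which tends to infinity. Thus $\Pi(\|\boldsymbol u_S-\hat{\boldsymbol u}\|>br_n\mid\boldsymbol y_n)\to0$ for every $b>0$. With (24), this proves (c). ∎

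### Proof of Theorem 3

Let $G_Y(T)=EF_T(Y)$. On $[1,\infty)$, the ratio $G_Y(T)/T$ decreases continuously from $EY\ge1$ to zero. Choose $T$ with $G_Y(T)=T(\log p)/n$, and set $\theta=G_Y(T)/2\le EY/2$.

We have $T\le nEY/\log p\le n$, so there is $T'\in\mathcal D_n\cap(T/2,T]$. Since $L\le2\log p$ and $V\le2Y$,

$$\psi_n\le LT'/n+G(T')\le2G_Y(T)+8G_Y(T)=20\theta.$$

Under $P_j$, draw the $|y_i|$ independently from the law of $Y$. Independently give $y_i$ a positive sign with probability

$$\tfrac12+\tfrac14x_{ij}\min(|y_i|/T,1).$$

Then $E_jy_i=\theta x_{ij}$. Let $P_0$ use fair signs. Bounding the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence gives

$$\mathrm{KL}(P_j,P_0)\le\frac n4E\min(Y/T,1)^2\le\frac{nG_Y(T)}{4T}=\frac{\log p}4.$$

By Fano's inequality, any rule, randomized or not, identifies a uniformly chosen $j$ with probability at most $1/4+\log2/\log p\le1/2$. The balls of radius $\theta/2$ about the $\boldsymbol\beta^{(j)}$ are disjoint, and the result follows. ∎

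## REFERENCES

Armagan, A., Dunson, D. B., and Lee, J. (2013), "Generalized double Pareto shrinkage," *Statistica Sinica*, 23, 119–143.

Atchadé, Y. F. (2017), "On the contraction properties of some high-dimensional quasi-posterior distributions," *The Annals of Statistics*, 45, 2248–2273.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015), "Bayesian linear regression with sparse priors," *The Annals of Statistics*, 43, 1986–2018.

Catoni, O. (2012), "Challenging the empirical mean and empirical variance: a deviation study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

Chatterjee, A., and Lahiri, S. N. (2011), "Strong consistency of Lasso estimators," *Sankhya A*, 73, 55–78.

Dang, T., Lee, J. C. H., Song, M., and Valiant, P. (2023), "Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments," arXiv:2311.12784.

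Goh, G., and Dey, D. K., "Bayesian modeling of sparse high–dimensional data using divergence measures," manuscript, University of Connecticut.

Hadj-Amar, B., and Jewson, J. (2026), "Bayesian variable selection with the quasi-posterior," arXiv:2601.12767.

Han, Q., and Wellner, J. A. (2019), "Convergence rates of least squares regression estimators with heavy-tailed errors," *The Annals of Statistics*, 47, 2286–2319.

Hartman, P., and Wintner, A. (1941), "On the law of the iterated logarithm," *American Journal of Mathematics*, 63, 169–176.

Jeong, S., and Ghosal, S. (2021), "Posterior contraction in sparse generalized linear models," *Biometrika*, 108, 367–379.

Lee, J., Chae, M., and Martin, R. (2025), "Advances in Bayesian model selection consistency for high-dimensional generalized linear models," arXiv:2408.04359.

Li, H., and Lu, X. (2026), "Bernstein–von Mises theorem for sparse generalized linear models," arXiv:2605.27137.

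Miller, J. W. (2021), "Asymptotic normality, concentration, and coverage of generalized posteriors," *Journal of Machine Learning Research*, 22(168), 1–53.

Montgomery-Smith, S. J. (1990), "The distribution of Rademacher sums," *Proceedings of the American Mathematical Society*, 109, 517–522.

Song, Q., and Liang, F. (2023), "Nearly optimal Bayesian shrinkage for high-dimensional regression," *Science China Mathematics*, 66, 409–442.

Sparks, D. K., Khare, K., and Ghosh, M. (2015), "Necessary and sufficient conditions for high-dimensional posterior consistency under $g$-priors," *Bayesian Analysis*, 10, 627–664.

Strassen, V. (1966), "A converse to the law of the iterated logarithm," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4, 265–268.

Sun, Q., Zhou, W.-X., and Fan, J. (2020), "Adaptive Huber regression," *Journal of the American Statistical Association*, 115, 254–265.

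Tajdini, A., Lee, J. C. H., Scarlett, J., and Jamieson, K. (2026), "Optimal linear regression without a variance," arXiv:2611.27983.

Wang, L., Zheng, C., Zhou, W., and Zhou, W.-X. (2021), "A new principle for tuning-free Huber regression," *Statistica Sinica*, 31, 2153–2177.
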